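# When Can the Cramér-Rao Bound for Independent Component Extraction Be Reached? Sample-Size Thresholds for Dependent, Noise-Limited Backgrounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cramér-Rao bound of Kautský, Koldovský, Tichavský and Zarzoso predicts that a non-Gaussian background makes blind extraction more accurate, even when the background signals are dependent. This paper determines how many samples $N$ the gain requires when the background density is unknown. The number $d\ge3$ of sensors is fixed, and the target has a known, smooth, rapidly decaying circular density. The background contains Gaussian noise of variance of order $1/\omega$ and has Fisher information of order $\omega$ in every direction. We let $\omega\to\infty$ with $N$ at most polynomial in $\omega$. The criterion is the worst-case mean interference-to-signal ratio, truncated at one, given a coarse initialization.

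Up to logarithmic factors, the bound becomes attainable at $N=\omega^{d-2}$. Below this size, no estimator of a non-Gaussian target improves on the bound for a Gaussian background. For a Gaussian target, no estimator improves on the initialization below $N=\omega^{(2d-3)/3}$. Between the two thresholds, its optimal accuracy is $\omega^{2d-4}/N^3$, again up to logarithmic factors. The bound is reached well before the background score function can be learned.

## 1 Introduction

### 1.1 Problem Statement

Independent Component Extraction (ICE) deals with $N$ independent samples of
$$\mathbf x=\mathbf A[s;\mathbf z]=\mathbf a s+\mathbf Q\mathbf z\in\mathbb C^d, \tag{1}$$
where $\mathbf A$ is unknown and non-singular. The source of interest (SOI) $s$ is independent of the background $\mathbf z$, and both are normalized to identity covariance. A separating vector $\mathbf w$ is judged by its Interference-to-Signal Ratio,
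$$\mathtt{ISR}(\mathbf w)=\|\mathbf Q^H\mathbf w\|^2/|\mathbf w^H\mathbf a|^2 .$$

Let $\kappa$ be the Fisher information of $s$, and let $\omega_2,\dots,\omega_d$ be the eigenvalues of the Fisher information matrix of $\mathbf z$. For circular signals, Kautský et al. [1] derived the Cramér-Rao-induced bound (CRIB)
$$\mathrm E[\mathtt{ISR}]\ge\frac1N\sum_{j=2}^d\frac{\omega_j}{\kappa\omega_j-1}. \tag{2}$$
The elements of $\mathbf z$ need not be independent. For a Gaussian background, (2) equals $(d-1)/((\kappa-1)N)$. For large $\omega_j$, it approaches $(d-1)/(\kappa N)$, which is finite even for a Gaussian SOI.

It is pointed out in [1] that maximum likelihood estimation needs the multivariate score function of $\mathbf z$. A blind method does not have this function. We ask how far (2) can be raised for that reason, and from which sample size on it cannot be raised at all.

We answer this for the backgrounds of Section 2, whose $\omega_j$ are all of the order $\omega$ of the interference-to-noise ratio. Under the assumptions of that section, the minimax ISR is as follows. The ranges and the middle Gaussian entry hold up to powers of $\log\omega$. The other entries hold up to a factor $1+o(1)$.

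| Sample size | Gaussian SOI | Non-Gaussian SOI |
|---|---|---|
| $N\ll\omega^{(2d-3)/3}$ | that of the initialization | at least $\frac{d-1}{(\kappa-1)N}$ |
| $\omega^{(2d-3)/3}\ll N\ll\omega^{d-2}$ | $\omega^{2d-4}/N^3$ | at least $\frac{d-1}{(\kappa-1)N}$ |
| $N\gg\omega^{d-2}$ | $\frac{d-1}{N}$ | $\frac{d-1}{\kappa N}$ |

The lower bounds apply to all estimators, biased or not.

### 1.2 State-of-the-Art

#### 1.2.1 Performance bounds

The closest work is [1], together with the algorithm of [2], which exploits a model of the background score. Later analyses cover moving and nonstationary sources [3], [4]. When all sources are independent, Chen and Bickel [5] attain the efficiency bound without knowing the densities. These results concern fixed distributions and $N\to\infty$, so they do not locate the sample size at which a bound becomes attainable. Ritov and Bickel [6] showed that information bounds can be unattainable in other semiparametric problems.

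#### 1.2.2 Learning the background

Minimax rates for score estimation are given in [7]. Gaussian mixtures with random centers, treated as channel codes, are studied in [8], and our first example is such a mixture. Lower bounds for learning a density do not imply lower bounds for extraction. Indeed, Section 5.1 shows that extraction becomes efficient strictly earlier.

#### 1.2.3 Distribution testing

Several tools are borrowed from distribution testing. Hiding light symbols behind heavy ones is the device used for closeness testing in [9], [10]. Our first threshold has the form $a^{2/3}b^{1/3}$ known from testing independence in an $a\times b$ table [11], with $a=\omega^{d-2}$ and $b=\omega$. Statistics computed within cells of a conditioning variable appear in [12]. The construction of estimators from tests goes back to Le Cam and Birgé; see [13]. To our knowledge, neither threshold nor the $N^{-3}$ law has been obtained for source extraction before.

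Section 2 specifies the model. Section 3 derives the lower bounds, and Section 4 constructs a matching estimator. Special cases are discussed in Section 5, and Section 6 concludes the paper.

### 1.3 Nomenclature

We put $r=d-1$, $J=\omega^{d-2}$ and $\ell=\lceil\log\omega\rceil$. The score of a density $q$ is $\boldsymbol\psi=-\partial\log q/\partial\mathbf z^*$, and its Fisher information matrix is $\mathrm E[\boldsymbol\psi\boldsymbol\psi^H]$. The characteristic function of a density $f$ on $\mathbb C=\mathbb R^2$ is $\hat f$, and $\|f\|$ is its $L^2$ norm.

Positive constants $c,C$ may change from line to line and depend only on the quantities declared fixed below. "With high probability" means with probability $1-o(1)$.

The squared Hellinger distance $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ is subadditive over products of probability measures and over sums of measures. Total variation is at most $H$. Along a path of length $\theta$ with Fisher information at most $I$, we have $H^2\le I\theta^2/4$.

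## 2 Determined Mixing with an Unknown Background

### 2.1 Statistical Model

The density $p$ of the SOI is known, positive and rotationally invariant, with unit variance. We assume that $p$ is a Schwartz function, that $\kappa=\mathrm E|\psi_s|^2<\infty$, and that $\mathrm E|s\psi_s|^2<\infty$.

The background is only known to satisfy the following conditions.

- **(B1)** $\mathrm E\mathbf z=\mathbf 0$, $\mathrm E\mathbf z\mathbf z^T=\mathbf 0$, $\mathrm E\mathbf z\mathbf z^H=\mathbf I$, and $\mathrm E\|\mathbf z\|^4\le L$.
- **(B2)** $\mathbf z=\mathbf b+\mathbf e$, where $\mathbf e\sim\mathcal{CN}(\mathbf 0,\mathbf I/(L\omega))$ is independent of $\mathbf b$.
- **(B3)** $\boldsymbol\kappa_{\mathbf z}=\mathrm E[\boldsymbol\psi_{\mathbf z}\boldsymbol\psi_{\mathbf z}^H]\succeq\omega\mathbf I$.

Noise with a larger covariance is allowed, because the excess can be moved into $\mathbf b$. By (B2),
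$$\boldsymbol\psi_{\mathbf z}=L\omega\,\mathrm E[\mathbf e\mid\mathbf z]. \tag{3}$$
Hence $\omega\le\omega_j\le L\omega$.

Throughout, $d\ge3$, $p$, $L\ge L_0(d)$ and $\nu_0$ are fixed, where $L_0(d)$ is a sufficiently large constant. We let $\omega,N\to\infty$ with $N\le\omega^{\nu_0}$. The CRIB (2) then equals $(1+o(1))r/(\kappa N)$.

### 2.2 Indeterminacies and Interference-to-Signal Ratio

To resolve the order of the sources, the estimator receives a vector $\mathbf w_0$ with $\mathtt{ISR}(\mathbf w_0)\le1/3$. We may take $\mathbf w_0=[1;\mathbf 0]$. The minimax ISR is
$$\mathcal R=\inf_{\widehat{\mathbf w}}\ \sup\ \mathrm E\min\{\mathtt{ISR}(\widehat{\mathbf w}),1\}.$$
The supremum runs over all backgrounds satisfying (B1)–(B3) and all $\mathbf A$ compatible with $\mathbf w_0$. Returning $\mathbf w_0$ shows that $\mathcal R\le1/3$.

### 2.3 Backgrounds with Isolated Atoms

Let $\mathbf z=\mathbf b+\mathbf e$ with $\mathbf e\sim\mathcal{CN}(\mathbf 0,\mathbf I/\Lambda)$. Choose $\rho=D/\sqrt\Lambda$, with $D=D(d)$, so that $\mathrm P(\|\mathbf e\|\ge\rho)\le1/32$. Call a point of the support of $\mathbf b$ *isolated* if it is at least $4\rho$ away from the rest of the support.

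**Lemma 1.** *If $\mathbf b$ is isolated with probability at least $1/8$, then $\boldsymbol\kappa_{\mathbf z}\succeq c\Lambda\mathbf I$, with $c=c(d)$.*

*Proof.* Let $E$ be the union of the open balls of radius $\rho$ around the isolated points, and let $\|\mathbf y\|=2\rho$. The set $E+\mathbf y$ is at least $\rho$ away from the support. Thus $\mathrm P(\mathbf z\in E)\ge3/32$ and $\mathrm P(\mathbf z\in E+\mathbf y)\le1/32$. For the density $q$ of $\mathbf z$, this gives
$$1/16\le\|q-q(\cdot+\mathbf y)\|_1\le2(\mathbf y^H\boldsymbol\kappa_{\mathbf z}\mathbf y)^{1/2}.\qquad\square$$

In the examples below, $\mathbf b$ is multiplied by an independent uniform element of $\{\pm1,\pm i\}$. This makes the mean and the pseudo-covariance vanish. The examples will also have bounded fourth moments and covariance $c\mathbf I\preceq\mathbf C_{\mathbf z}\preceq C\mathbf I$, with constants depending only on $d$.

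We take $\Lambda=C_1\omega$ with $C_1=C_1(d)$ large. Whenever Lemma 1 applies to an example, its whitened version satisfies (B1)–(B3) for $L\ge L_0(d)$. The whitening matrix is absorbed in $\mathbf A$.

## 3 Lower Bounds

### 3.1 Non-Gaussian SOI

We draw the background from a random codebook. A sample whose codeword occurs only once is exactly Gaussian, so any additional information must come from repeated codewords.

**Theorem 1.** *Under the assumptions of Section 2, $\mathcal R\ge(1-o(1))\,r/(\kappa N)$. If $\kappa>1$ and $N=o(\omega^{d-2})$, then*
$$\mathcal R\ge(1-o(1))\frac{d-1}{(\kappa-1)N}. \tag{4}$$

*Proof.* We first prove (4).

*The background.* Draw $K=\lfloor c_0\Lambda^r\rfloor$ independent codewords from $\mathcal{CN}(\mathbf 0,(1-1/\Lambda)\mathbf I)$. Let $\mathbf b$ be a uniformly chosen codeword, multiplied by the random phase of Section 2.3.

The expected fraction of non-isolated support points is at most $CK\rho^{2r}+o(1)$, which is below $1/4$ for small $c_0$. Replacing one codeword changes the number of isolated points by at most $C$, since a ball of radius $4\rho$ contains boundedly many $4\rho$-separated points. By the Efron–Stein inequality, that number has variance $O(K)$. The law of large numbers gives $\mathbf C_{\mathbf z}=\mathbf I+o(1)$ and a bounded fourth moment. The codebook is therefore admissible with high probability.

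*The information.* For $\mathbf h\in\mathbb C^r$, define the mixture by
$$s=x_1+\mathbf h^H\mathbf x_2,\qquad\mathbf z=\mathbf x_2-\mathbf hs .$$
This map has determinant one. Fix $T$ and put $\delta^2=T/N$. Give $\mathbf h$ a smooth prior on $\|\mathbf h\|\le\delta$ with Fisher information at most $C/\delta^2$. Note that $\mathtt{ISR}(\mathbf w_0)=O(\delta^2)$.

Reveal to the estimator which samples share their codeword with another sample, and reveal $\mathbf b$ for those samples. The law of this side information does not depend on $\mathbf h$. Given it, and after averaging over the codebook, the samples are independent. An unrevealed sample has $\mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf I)$, with score $\boldsymbol\psi=\mathbf z$. A revealed sample has score $\boldsymbol\psi=\Lambda\mathbf e$.

In both cases, the derivative of the log-likelihood with respect to $\mathbf h^*$ is
$$(s^*\boldsymbol\psi-\psi_s^*\mathbf z)-\mathbf h\,s\psi_s^*+(\boldsymbol\psi^H\mathbf h)(\mathbf z+\mathbf hs). \tag{5}$$
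For an unrevealed sample, the mean squared norm of (5) is $r\,\mathrm E|s-\psi_s|^2+O(\delta)=r(\kappa-1)+O(\delta)$. For a revealed sample, it is $O(\Lambda)$. A sample is revealed with probability at most $N/K$, and $\Lambda N/K\to0$. The expected trace of the Fisher information matrix is thus $Nr(\kappa-1+o(1))$.

The van Trees inequality [14] bounds the Bayes mean squared error from below by $r^2$ divided by the sum of this trace and that of the prior. Hence every estimator $\tilde{\mathbf h}$ satisfies
$$\mathrm E\|\tilde{\mathbf h}-\mathbf h\|^2\ge\frac{r}{N(\kappa-1+C/T+o(1))}. \tag{6}$$

*The ISR.* Scale $\widehat{\mathbf w}$ to $[1;\widehat{\mathbf h}]$ and put $\mathbf f=\widehat{\mathbf h}-\mathbf h$. Then
$$\mathtt{ISR}=\frac{\mathbf f^H\mathbf C_{\mathbf z}\mathbf f}{|1+\mathbf f^H\mathbf h|^2}\ge(1-o(1))\frac{\|\mathbf f\|^2}{(1+\delta\|\mathbf f\|)^2}$$
for admissible codebooks. Let $\tilde{\mathbf h}$ be the projection of $\widehat{\mathbf h}$ on the ball of radius $\delta$. Since $\|\tilde{\mathbf h}-\mathbf h\|\le\min\{\|\mathbf f\|,2\delta\}$, we get
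$$\min\{\mathtt{ISR},1\}\ge(1-o(1))\|\tilde{\mathbf h}-\mathbf h\|^2 .$$
If the first element of $\widehat{\mathbf w}$ vanishes, then $\mathtt{ISR}\ge1$, and the same holds with $\tilde{\mathbf h}=\mathbf 0$. Inadmissible codebooks contribute only $4\delta^2o(1)=o(1/N)$ to (6). Letting $T\to\infty$ proves (4).

For the first assertion, fix any admissible background and use $s=x_1+\mathbf h^H\mathbf x_2$, $\mathbf z=\mathbf x_2$. The score is $-\psi_s^*\mathbf z$, the trace of the information is $Nr\kappa$, and the same argument applies. $\square$

### 3.2 Gaussian SOI

A Gaussian SOI can be found only through the background. The next example masks informative coincidences between samples by more numerous coincidences that carry no information.

**Theorem 2.** *Under the assumptions of Section 2, let the SOI be Gaussian and let $N\le\omega^{d-2}$. Then*
$$\mathcal R\ge c\min\{1,\ \omega^{2d-4}/N^3\}. \tag{7}$$
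*If $N=o(\omega^{(2d-3)/3})$, then $\mathcal R\to1/3$.*

*Proof.* Write $\mathbf z=[\zeta;\mathbf v]$ with $\zeta\in\mathbb C$.

*The background.* Take a grid of spacing $4\rho$ in the cube $[1,2]^{2(r-1)}\subset\mathbb C^{r-1}$. We call its points *sites*. Their number $J_1$ satisfies $J\le J_1\le CJ$ for large $C_1$. Put $\alpha=N/J_1\le1$.

Independently, each site is *heavy* with probability $\alpha/2$ and *light* otherwise. A heavy site has weight $4$, and a light site has weight $4\alpha$. The $\mathbf v$-part of $\mathbf b$ is a site chosen proportionally to its weight. With $\Gamma=\mathcal{CN}(0,1-1/\Lambda)$, the $\zeta$-part is generated as follows.

- At a heavy site, it is a fresh draw from $\Gamma$.
- Each light site has its own codebook of $K=\lfloor c_0\Lambda\rfloor$ independent draws from $\Gamma$. One codeword is chosen uniformly. It is used if it lies in the unit disc. Otherwise, we use a fresh draw from $\Gamma$ conditioned to lie outside the disc.

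Finally, apply the random phase. The four rotated grids are at distance at least $2$ from each other.

By the law of large numbers over the sites, the following hold with high probability for small $c_0$. The total weight exceeds $3N$. The light sites carry a fraction at least $1/2-o(1)$ of it, and at least half of their codewords are isolated points in the disc. Moreover, $\mathrm E|\zeta|^2\to1$, $\mathrm E\zeta\mathbf v^H\to\mathbf 0$, and $c\mathbf I\preceq\mathrm E\mathbf v\mathbf v^H\preceq C\mathbf I$. Fourth moments are bounded. The background is thus admissible with high probability.

*Two hypotheses.* Let $\mathbf A$ rotate the $(s,\zeta)$-plane by $+\theta$ or by $-\theta$, where $0<\theta<\pi/6$. We give the estimator a Poisson number of samples, with mean equal to the total weight. This number is at least $N$ with high probability. We also reveal the phase and the site of every sample.

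The phase can then be removed, because $s$ and $\mathbf e$ are circular. The coordinate $\mathbf v$ carries no further information. After averaging over the random background, the sites are independent, and the sample count of a site is Poisson with mean equal to its weight.

Call two samples at a light site *colliding* if they chose the same codeword. Given the collision pattern, every non-colliding pair $(s,\zeta)$ is an independent $\mathcal{CN}(\mathbf 0,\mathbf I_2)$ vector, whose law is invariant under rotation. For a colliding sample with given $\mathbf b$, the Fisher information about the angle is at most $C(\Lambda+\|\mathbf b\|^2)$.

Put $\eta=\min\{1,\Lambda\theta^2\}$. We bound the contribution of one site to $H^2$ according to its sample count $k$.

For $k\le1$, the contribution is zero.

For $k\ge3$, a light site has $k$ samples and a collision with probability at most $(4\alpha)^kk^2/(k!K)$. Given the pattern, $H^2\le Ck\eta$. The sum over $k\ge3$ is at most $C\alpha^3\eta/\Lambda$.

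For $k=2$, the two sub-probability densities are $\beta\gamma+\varepsilon Q_\pm$. Here $\gamma$ is the standard Gaussian density of two samples, and $Q_\pm$ is the density of two colliding samples. The heavy sites ensure that $\beta\ge c\alpha$, while $\varepsilon\le C\alpha^2/\Lambda$.

We claim that $Q_\pm\le C\Lambda\gamma$. Codewords outside the disc contribute a bounded amount to $Q_\pm/\gamma$. Since $|\zeta_i|^2\le2+2|\zeta_i-\mu|^2$ for $|\mu|\le1$, the codewords inside contribute at most
$$C\Lambda^2\int e^{-(\Lambda-2)(|\zeta_1-\mu|^2+|\zeta_2-\mu|^2)}\,d\mu\le C\Lambda .$$
Therefore,
$$H^2(\beta\gamma+\varepsilon Q_+,\beta\gamma+\varepsilon Q_-)\le\frac{\varepsilon^2}{\beta}\int\frac{(Q_+-Q_-)^2}{\gamma}\le\frac{C\varepsilon^2\Lambda}{\beta}H^2(Q_+,Q_-)\le\frac{C\alpha^3\eta}{\Lambda}.$$

Summing over the sites gives
$$H^2\le C\frac{N^3}{J^2}\min\{\theta^2,\omega^{-1}\}. \tag{8}$$

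*The ISR.* Let $\vartheta_\pm$ be the angles between the two mixing vectors and the projection of $\mathbf w$ on the $(s,\zeta)$-plane. Then $\vartheta_++\vartheta_-\ge2\theta$. The covariance properties above give $\mathtt{ISR}_\pm\ge(1-o(1))\tan^2\vartheta_\pm$. By convexity of $\tan^2$, and since $2\tan^2\theta<1$, the two truncated ISRs sum to at least $(2-o(1))\tan^2\theta$.

Conditioning on an admissible background and on having at least $N$ samples changes total variation by $o(1)$. Hence
$$\mathcal R\ge(1-H-o(1))\tan^2\theta .$$
The choice $\theta^2=c\min\{1,J^2/N^3\}$ proves (7). If $N^3=o(J^2\omega)$, then (8) tends to zero for every $\theta$, and we let $\theta\uparrow\pi/6$. $\square$

## 4 A Matching Estimator

The estimator first locates the mixing vector by tests and then corrects the separating vector in one step. It never estimates the background score.

### 4.1 Reflection Test

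For a unit vector $\mathbf u$, we say that $\mathbf y$ obeys $\mathcal M(\mathbf u)$ if $s=\mathbf u^H\mathbf y$ has density $p$ and is independent of the coordinates $\mathbf z$ of $\mathbf y$ in an orthonormal basis of $\mathbf u^\perp$. We also require $\mathrm E\|\mathbf z\|^2\le2r$, (B2) with $2L$ in place of $L$, and (B3) with $\omega/2$ in place of $\omega$.

Consider $n\le\omega^{\nu_0}$ samples and two candidates at angle $\theta=\arccos|\mathbf u^H\mathbf u'|\in(0,66^\circ]$. After adjusting the phase of $\mathbf u'$, choose orthonormal coordinates $\mathbf y=[s;\zeta;\mathbf v]$ in which $\mathbf u=[1;0;\mathbf 0]$ and $\mathbf u'=[\cos\theta;\sin\theta;\mathbf 0]$. The reflection $\mathbf I-2\mathbf u'\mathbf u'^H$ fixes $\mathbf v$ and replaces $\zeta$ by
$$\tilde\zeta=\zeta\cos2\theta-s\sin2\theta .$$

Partition the $\mathbf v$-space into cubes, called *cells*, of side $c_2/\sqrt\omega$. The constant $c_2$ is chosen in Lemma 2. Within each cell, split the samples in their original order into groups, ignoring any remainder. We use two designs.

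- *Pairs.* Each group consists of two working samples.
- *Screened groups.* Put $m=\ell^{28}$, $M=m(1+\ell^2)$ and $\tau=\omega^{-1/8}$. Each group consists of $m$ working samples and $m\ell^2$ pilot samples. It is discarded if the $\zeta$-coordinates of two of its pilots are within $2\tau$ of each other.

Fix a smooth function $\chi\ge0$ supported in $[1/2,2]$ such that $\sum_{j\in\mathbb Z}\chi(2^{-j}t)=1$ for $t>0$. For $B=2^j$, define the band-pass kernel
$$\phi_j(y)=\int\chi(|\xi|^2/B)\,e^{i\langle\xi,y\rangle}\frac{d\xi}{(2\pi)^2}=B\phi_0(\sqrt B\,y).$$
For each retained group, sum over its working samples to obtain
$$G=\sum_{i<i'}\bigl[\phi_j(\zeta_i-\zeta_{i'})-\phi_j(\tilde\zeta_i-\tilde\zeta_{i'})\bigr].$$
We say that $\mathbf u$ *rejects* $\mathbf u'$ if, for at least one design and some $1\le B\le\omega\ell^2$, the sums over the groups satisfy
$$\sum G>\ell\Bigl(\sum G^2\Bigr)^{1/2}. \tag{9}$$

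Under $\mathcal M(\mathbf u')$, reflecting the working samples of any group preserves the joint law and changes the sign of its $G$. The signs are therefore independent and symmetric given the absolute values. By Hoeffding's inequality, rejection has probability at most $C\ell e^{-\ell^2/2}=o(1)$.

Sections 4.2–4.4 study the test under $\mathcal M(\mathbf u)$.

### 4.2 Fine Structure within the Cells

Let $\pi_k$ be the probability of the $k$th cell, and let $f_k$ be the conditional density of $\zeta$ in it. Define
$$e_{jk}=\int\chi(2^{-j}|\xi|^2)|\hat f_k(\xi)|^2\frac{d\xi}{(2\pi)^2},\qquad\text{so that}\qquad\sum_je_{jk}=\|f_k\|^2 .$$
The noise in $\zeta$ is independent of $\mathbf v$, so $f_k$ is a convolution with the noise density. Its Fisher information is thus at most $C\omega$, and
$$e_{jk}\le C2^je^{-c2^j/\omega},\qquad\|f_k\|^2\le C\omega. \tag{10}$$

**Lemma 2.** *For small $c_2$, there is a set of at most $CJ$ cells, called rough, whose total probability is at least $c$ and each of which satisfies*
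$$\sum_{j:\ c\sqrt\omega\le2^j\le\omega\ell^2}e_{jk}\ge c\ell^{-2}.$$

*Proof.* Let $q$ be the density of $\mathbf z$. We have $\mathrm E|\psi_\zeta|^2\ge\omega/2$ and, by (3), $\mathrm E|\psi_\zeta|^4\le C\omega^2$. Hölder's inequality gives $\|\nabla_\zeta q\|_1=2\mathrm E|\psi_\zeta|\ge c\sqrt\omega$.

By (B2), all second derivatives of $q$ have $L^1$ norm at most $C\omega$. Averaging $\nabla_\zeta q$ over the cells thus changes it by at most $Cc_2\sqrt\omega$ in $L^1$. For small $c_2$,
$$\sum_k\pi_k\int|\nabla f_k|\ge c\sqrt\omega .$$

By the Cauchy–Schwarz inequality, a set of pairs $(k,\zeta)$ of probability $\varepsilon$ contributes at most $C\sqrt{\omega\varepsilon}$ to this sum. We may therefore restrict it to $|\zeta|\le R$ and to the at most $CJ$ cells meeting $\{\|\mathbf v\|\le R\}$, where $R$ is a large constant.

Each integral is at most $C\sqrt\omega$. Consequently, cells of total probability at least $c$ have $\int_{|\zeta|\le R}|\nabla f_k|\ge c\sqrt\omega$. For these cells, $\sum_j2^je_{jk}\ge c\|\nabla f_k\|^2\ge c\omega$. By (10), the bands outside the stated range contribute at most half of this lower bound, provided that the constant defining the range is small. Dividing by $\omega\ell^2$ finishes the proof. $\square$

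### 4.3 Moments of the Statistic

Condition on the cells of all samples and, in the screened design, on the pilots. The working samples remain independent, and $(s,\zeta)$ has density $p\otimes f_k$ in cell $k$. If cell $k$ contains $P_k$ retained groups, put
$$t_j=\sum_kP_ke_{jk},\qquad t=\sum_jt_j=\sum_kP_k\|f_k\|^2 .$$
Call a band $j$ *usable* if $\ell\le B\le\omega\ell^2$, $t_j\ge nB^{-C}$, and $t_i\le Ct_j$ for $|i-j|\le2$.

A single term of $G$ has the form
$$T=\phi_j(U)-\phi_j(\lambda U-V\sin2\theta),\qquad\lambda=\cos2\theta,$$
where $U=\zeta_1-\zeta_2$ and $V=s_1-s_2$ are independent. Write $\mathrm E_k$ for expectation in cell $k$, and now put $\eta=\min\{1,B\theta^2\}$.

**Lemma 3.** *For a usable band,*
$$\sum_kP_k\mathrm E_kT\ge c\eta t_j,\qquad\mathrm E_kT^2\le CB\eta(1+\|f_k\|^2). \tag{11}$$
*If also $B\theta^2\le1$ and $B\ge c\omega^{1/3}$, then*
$$|\mathrm E_kT|\le C\eta\|f_k\|^2,\qquad\mathrm E_k[T^2;|U|>\tau]\le\omega^{-c}B\eta\|f_k\|^2. \tag{12}$$

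*Proof.* Fourier inversion gives
$$\mathrm E_kT=e_{jk}-\int\chi(|\xi|^2/B)\,|\hat f_k(\lambda\xi)|^2\,|\hat p(\xi\sin2\theta)|^2\frac{d\xi}{(2\pi)^2}.$$

If $\theta\ge B^{-1/4}$, the argument of $\hat p$ has modulus at least $cB^{1/4}$. The integral is then smaller than any fixed power of $1/B$. Since $\sum P_k\le n$ and $t_j\ge nB^{-C}$, the first sum in (11) is at least $t_j/2$.

If $\theta<B^{-1/4}$, a change of variables shows that $\mathrm E_kT$ is the integral of $|\hat f_k|^2/(2\pi)^2$ against
$$\chi(|\xi|^2/B)\bigl(1-|\hat p(\xi\tan2\theta)|^2\bigr)+O(\theta^2)\,\mathbf 1\{B/4\le|\xi|^2\le4B\}.$$
The quantity $1-|\hat p(\xi)|^2$ lies between two constant multiples of $\min\{1,|\xi|^2\}$. The first sum in (11) is hence at least $(c\eta-C\theta^2)t_j$, and $\theta^2/\eta\le B^{-1/2}\to0$. The same expression gives the first bound in (12).

The density of $U$ is at most $\|f_k\|^2$. The density of $\lambda U-V\sin2\theta$ is at most $2\max\{\|f_k\|^2,\|p\|^2\}$. As $\|\phi_j\|^2=CB$, the second bound in (11) follows when $B\theta^2>1$.

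When $B\theta^2\le1$, rescaling gives
$$\mathrm E_kT^2\le B\|f_k\|^2\,\mathrm E\!\int\bigl|\phi_0(y)-\phi_0(\lambda y-\sqrt B\,V\sin2\theta)\bigr|^2dy .$$
The inner integral is at most $C\eta(1+|V|^2)$, which completes (11).

Finally, the event $|U|>\tau$ restricts this integral to $|y|>Y=\sqrt B\tau\ge c\omega^{1/24}$. If $|V|\le Y/8$, the mean value theorem and the decay of $\nabla\phi_0$ bound the integrand by $C\eta(1+|V|^2)|y|^{-4}$. The remaining values of $V$ contribute at most $C\eta\,\mathrm E[1+|V|^2;|V|>Y/8]\le C\eta/Y^2$. This proves the second bound in (12). $\square$

### 4.4 Power of the Test

Put $n_*=\min\{n,n^3/J^2\}$, and define
$$\theta_0^2=\begin{cases}\ell^{21}/n_*,&n<J\ell^{80},\\ 1/(n\ell^5),&n\ge J\ell^{80}.\end{cases}$$

**Lemma 4.** *Let $n_*\ge\omega\ell^{23}$ and $\theta_0\le\theta\le66^\circ$. Under $\mathcal M(\mathbf u)$, the vector $\mathbf u$ rejects $\mathbf u'$ with probability $1-o(1)$, uniformly in the background and in the candidates.*

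*Proof.* With the conditioning of Section 4.3, put
$$S=\Bigl(\sum\mathrm EG\Bigr)^2\Big/\sum\mathrm EG^2 .$$
The mean is positive for a usable band. If $S\ge\ell^3$, Chebyshev's and Markov's inequalities show that (9) holds with probability $1-O(1/\ell)$. It suffices to find one such design and band. For pairs, (11) gives
$$S\ge c\min\{\theta^2,(\omega\ell^2)^{-1}\}\,\frac{t_j^2}{t+n}. \tag{13}$$

*Selection of a band.* Suppose that at least $P\ge\ell^4$ retained groups lie in rough cells. Lemma 2 yields $j_0$ with $2^{j_0}\ge c\sqrt\omega$ and $t_{j_0}\ge cP/\ell^3\ge1$. Choose $j$ to maximize $t_j2^{-a|j-j_0|}$, where $a=6(\nu_0+2)$.

Then $t_j\ge t_{j_0}$, and $t_i\le2^{2a}t_j$ for $|i-j|\le2$. Since $t_j\le Cn\omega\le\omega^{\nu_0+2}$, we also have $2^{|j-j_0|}\le\omega^{1/6}$. Moreover, $t_j\ge1$ and (10) force $B\le\omega\ell^2$. The band is therefore usable, with
$$B\ge c\omega^{1/3},\qquad t_j\ge cP/\ell^3. \tag{14}$$

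*Case 1: the pair design has $t>\ell^{11}n$.* Choose $j$ maximizing $t_j$. By (10), the bands outside $1\le B\le\omega\ell^2$ contribute $O(n)$ to $t$, so $t_j\ge ct/\ell$. As $t_j\le CnB$, this band is usable. The minimum in (13) is at least $1/(n\ell^5)$, so $S\ge c\ell^4$.

*Case 2: the pair design has $t\le\ell^{11}n$, and $\theta^2\ge\ell^{21}/n_*$.* We first note that the rough cells contain at least $c\min\{n,n^2/J\}$ pairs with high probability.

Indeed, the sample contains a Poisson sample of mean size $n/2$ with high probability. For a Poisson variable $X$ of mean $x$, the variable $\lfloor X/2\rfloor$ has mean at least $cx^2/(1+x)$ and variance at most $C$ times its mean. The claim follows by summing over the rough cells and applying the Cauchy–Schwarz and Chebyshev inequalities.

Now (13) and (14) give
$$S\ge c\min\{\theta^2,(\omega\ell^2)^{-1}\}\,n_*/\ell^{17}\ge c\ell^4 .$$

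*Case 3: the pair design has $t\le\ell^{11}n$, and $\theta^2<\ell^{21}/n_*$.* This can only occur when $n\ge J\ell^{80}$. Then $n_*=n$ and, because $J\ge\omega$,
$$B\theta^2\le1\ \text{ for }B\le\omega\ell^2,\qquad m^2\theta^2\omega\le1. \tag{15}$$

We use the screened design. Every cell contains at most $3/M$ times as many groups as pairs, so this design has $t\le3\ell^{11}n/M$ even before screening.

With high probability, the rough cells contain at least $cn$ samples. They then contain at least $cn/M-CJ\ge c'n/M$ groups. At least half of these lie in cells with $\|f_k\|^2\le C\ell^{11}$. Such a group is discarded with probability at most $CM^2\tau^2\ell^{11}=o(1)$. Thus (14) holds with $P=cn/M$, with high probability.

Suppose that some disc of radius $\tau$ has $f_k$-probability above $1/m$. A group in that cell survives only if at most one pilot falls in the disc, which has probability at most $e^{-\ell^2/2}$. With high probability, no such group is retained. In the cells of the retained groups, the Cauchy–Schwarz inequality gives
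$$\mathrm E_k\bigl(\mathrm E_k[T\mid\mathbf y_1]\bigr)^2\le\frac2m\mathrm E_kT^2+2\mathrm E_k[T^2;|U|>\tau].$$
Together with (10), (11), (12) and (15), this yields
$$\mathrm E_kG^2\le m^2\mathrm E_kT^2+m^3\mathrm E_k\bigl(\mathrm E_k[T\mid\mathbf y_1]\bigr)^2+m^4(\mathrm E_kT)^2\le Cm^2B\eta(1+\|f_k\|^2).$$
On the other hand, $\sum\mathrm EG\ge cm^2\eta t_j$. Consequently,
$$S\ge\frac{cm^2\theta^2t_j^2}{\ell^{11}n/M}\ge\frac{cm\theta^2n}{\ell^{19}}\ge c\ell^4.\qquad\square$$

### 4.5 Estimation of the Separating Vector

**Theorem 3.** *Under the assumptions of Section 2, if $N\ge\omega^{(2d-3)/3}\ell^{28}$, then*
$$\mathcal R\le(1+o(1))\frac{d-1}{\kappa N}+\ell^C\,\frac{\omega^{2d-4}}{N^3}. \tag{16}$$
*In particular, the CRIB (2) is attained uniformly over (B1)–(B3) when $N\ge\omega^{d-2}\ell^{C}$.*

*Proof.* The three steps use disjoint samples. The first two use $O(N/\ell)$ of them.

*Whitening.* Compute sample covariance matrices on $\ell^2$ batches of size $\lfloor N/\ell^3\rfloor$, and put $\varepsilon=C\ell^{3/2}/\sqrt N$. By Chebyshev's inequality, each matrix is within a factor $1\pm\varepsilon$ of $\mathbf A\mathbf A^H$, in the positive semidefinite order, with probability at least $3/4$.

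Select a matrix $\widehat{\mathbf C}$ that is within a factor $1\pm3\varepsilon$ of more than half of them. Except with probability $e^{-c\ell^2}$, it exists and is within a factor $1\pm5\varepsilon$ of $\mathbf A\mathbf A^H$. We condition on this step. Then
$$\mathbf y=\widehat{\mathbf C}^{-1/2}\mathbf x=\tilde{\mathbf a}s+\tilde{\mathbf Q}\mathbf z$$
has a mixing matrix within $O(\varepsilon)$ of a unitary matrix.

*The mixing vector.* Put $\mathbf u=\tilde{\mathbf a}/\|\tilde{\mathbf a}\|$. Its angle to $\widehat{\mathbf C}^{1/2}\mathbf w_0$ is at most $30^\circ+o(1)$. Take a net of mesh $1/(N\omega)$ in the directions within $33^\circ$ of $\widehat{\mathbf C}^{1/2}\mathbf w_0$. It has at most $\omega^C$ points. Let $\mathbf u_*$ be the point nearest to $\mathbf u$.

The projection of $\mathbf y$ on $\mathbf u^\perp$ is a nearly unitary image of $\mathbf z$, while $\mathbf u^H\mathbf y=\|\tilde{\mathbf a}\|s+\mathbf u^H\tilde{\mathbf Q}\mathbf z$. Since $p$ has finite information for location and scale, replacing the latter by $s$ costs $H^2=O(\varepsilon^2)$ per sample. By (3) and (B1), the information for rotations is $O(\omega)$. Rotating $\mathbf u$ to $\mathbf u_*$ thus costs a further $O(\omega/(N\omega)^2)$.

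A batch of $n=\lfloor N/\ell^4\rfloor$ samples is therefore within $o(1)$, in total variation, of a batch obeying $\mathcal M(\mathbf u_*)$. The assumption on $N$ gives $n_*\ge\omega\ell^{23}$.

For each ordered pair of net points, run the test on $\ell^2$ such batches and take the majority decision. Let $\widehat{\mathbf u}$ be any point that is rejected by no other. By Section 4.1, Lemma 4 and a union bound, the following holds except with probability $e^{-c\ell^2}$: the point $\mathbf u_*$ is not rejected, and it rejects every point at angle at least $\theta_0$ from it. Hence the angle between $\widehat{\mathbf u}$ and $\mathbf u$ is at most $2\theta_0$.

The exceptional probabilities are $o(1/N)$ and can be ignored. If $n<J\ell^{80}$, we output $\widehat{\mathbf u}^H\mathbf y$. Its ISR is at most $C(\theta_0^2+\varepsilon^2)\le\ell^CJ^2/N^3$, which proves (16) in this case.

*The final correction.* Let $n\ge J\ell^{80}$, so that $\theta_0^2=o(1/N)$. Rotate $\widehat{\mathbf u}$ to the first axis. After absorbing a phase in $s$ and a unitary matrix in $\mathbf z$,
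$$y_1=(1+O(\varepsilon))s+\mathbf h^H\mathbf z,\qquad\mathbf y_2=\mathbf gs+(\mathbf I+O(\varepsilon))\mathbf z,$$
where $\|\mathbf h\|=O(\varepsilon)$ and $\|\mathbf g\|^2=o(1/N)$.

Fix a smooth compactly supported $\varphi$ close to $\psi_s$ in $L^2(p)$, and put $\nu=\mathrm E[\varphi^*\psi_s]$. Taylor expansion, integration by parts and (B1) give
$$\mathrm E[\mathbf y_2\varphi(y_1)^*]=\nu\mathbf h+O(\|\mathbf g\|+\varepsilon^2),\qquad\mathrm E\|\mathbf y_2\varphi(y_1)^*\|^2=r\,\mathrm E|\varphi|^2+o(1).$$
Let $\widehat{\mathbf h}$ be the average of $\mathbf y_2\varphi(y_1)^*/\nu$ over the remaining $(1-o(1))N$ samples. Then
$$\mathrm E\|\widehat{\mathbf h}-\mathbf h\|^2\le(1+o(1))\frac{r\,\mathrm E|\varphi|^2}{|\nu|^2N},$$
and the fourth moments give $\mathrm P(\|\widehat{\mathbf h}\|>1)=O(N^{-2})$.

We output $y_1-\widehat{\mathbf h}^H\mathbf y_2$. When $\|\widehat{\mathbf h}\|\le1$, its coefficient of $s$ is $1+o(1)$. Its coefficient of $\mathbf z$ has norm at most $\|\widehat{\mathbf h}-\mathbf h\|+C\varepsilon\|\widehat{\mathbf h}\|$, and $\varepsilon^2\mathrm E\|\widehat{\mathbf h}\|^2=o(1/N)$. As $\varphi\to\psi_s$, the ratio $\mathrm E|\varphi|^2/|\nu|^2$ tends to $1/\kappa$. Letting this approximation improve sufficiently slowly proves (16). $\square$

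## 5 Discussion

### 5.1 The score need not be learnable

Consider the random codebook of Section 3.1, and let $\widehat{\boldsymbol\psi}$ be any score estimate computed from $N$ samples of $\mathbf z$. We evaluate it on a fresh sample $\mathbf z=\mathbf b+\mathbf e$ and average over the codebook. As in (3),
$$\mathrm E[\widehat{\boldsymbol\psi}^H\boldsymbol\psi_{\mathbf z}]=\Lambda\,\mathrm E[\widehat{\boldsymbol\psi}^H\mathbf e].$$

If the fresh codeword has not occurred before, then $(\mathbf b,\mathbf e)$ is Gaussian and independent of the data, so $\Lambda\mathrm E[\mathbf e\mid\mathbf z]=\mathbf z$. The opposite event is independent of $\mathbf e$ and has probability at most $N/K$. The Cauchy–Schwarz inequality gives
$$\mathrm E\|\widehat{\boldsymbol\psi}-\boldsymbol\psi_{\mathbf z}\|^2\ge\mathrm E\|\boldsymbol\psi_{\mathbf z}\|^2-r\bigl(1+\sqrt{\Lambda N/K}\bigr)^2 .$$

Since $\mathrm E\|\boldsymbol\psi_{\mathbf z}\|^2\ge c\omega$, no estimate is asymptotically better than the zero function when $N=o(\omega^{d-1})$. Yet the CRIB is attained from $N=\omega^{d-2}\ell^C$ on. The reason is that the final correction only needs the mixing vector with squared error $o(1/N)$, and a vanishing fraction of nearly coincident samples supplies this accuracy.

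### 5.2 Size of the loss

For $N=o(\omega^{d-2})$ and a non-Gaussian SOI, the minimax ISR exceeds (2) by a factor of at least $\kappa/(\kappa-1)-o(1)$. The generalized Gaussian density with shape parameter $2$, used in the experiments of [1], has $\kappa=4/\pi$. The loss is then about $6.7$ dB or more. For a Gaussian SOI, Theorem 2 shows that the factor is unbounded.

### 5.3 Three and four sensors

For $d=3$, both thresholds equal $\omega$. The minimax ISR of a Gaussian SOI falls from $1/3$ to the CRIB while $N$ grows by only a power of $\log\omega$.

For $d=4$, the ISR falls from $1/3$ to about $1/\omega$ near $N=\omega^{5/3}$. It then decays as $\omega^4/N^3$ and meets the CRIB near $N=\omega^2$. Learning the score needs at least of the order of $\omega^3$ samples.

## 6 Conclusions

For a fixed array, a known smooth circular SOI and unknown backgrounds satisfying (B1)–(B3), the bound (2) becomes uniformly attainable at $N=\omega^{d-2}$, up to logarithmic factors. Below this size it can be replaced by (4) or (7). For a Gaussian SOI, Theorems 1–3 determine the minimax ISR in all three regimes, up to logarithmic factors in the thresholds and in the middle rate.

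The powers of the logarithm have not been optimized, and the estimator serves to prove attainability rather than as a practical algorithm. Backgrounds whose Fisher information is much smaller than their interference-to-noise ratio are not covered.
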